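# Space-Optimal Streaming k-Median in High Dimensions via Frequent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a one-pass algorithm needs to output a $(1+\varepsilon)$-approximate Euclidean $k$-median of points in $\mathbb R^d$. The best known algorithms maintain a coreset, and in high dimensions any summary that preserves the cost of all center sets needs $\Omega(kd/\varepsilon^2)$ bits. We show that finding good centers is cheaper. Our algorithm, FD-Median, applies frequent directions to the accumulated curvature of the distance function and extracts a small subspace that contains a near-optimal solution. It uses $\tilde O(kd/\varepsilon)$ bits, and only $\tilde O(d/\sqrt\varepsilon)$ bits for the geometric median ($k=1$), plus an additive $\tilde O(\mathrm{poly}(k/\varepsilon))$ term. We prove matching lower bounds. This determines the one-pass space complexity, up to polylogarithmic factors, for every $k$ whenever $d\ge k/\varepsilon^5$. The lower-bound construction also closes the high-dimensional gap for streaming support vector machines left open by Andoni et al. (2020).

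## 1 Introduction

Clustering a data stream (Guha et al., 2000) is a basic problem in learning with limited memory. Points $x_1,\dots,x_n\in\mathbb R^d$ arrive once, in arbitrary order. A set $C\subset\mathbb R^d$ of at most $k$ centers has cost

$$
\mathrm{cost}(C)=\sum_{t=1}^n\min_{c\in C}\|x_t-c\|^z,
$$

where $z=1$ gives $k$-median and $z=2$ gives $k$-means. At the end of the stream the algorithm must output, with probability at least $2/3$, a set $C$ with $\mathrm{cost}(C)\le(1+\varepsilon)\mathrm{OPT}$.

The usual approach is to maintain a coreset, a weighted point set that preserves the cost of every $C$. For $k$-median this takes $\tilde O(kd\varepsilon^{-2}\min\{k^{1/3},\varepsilon^{-1}\})$ bits (Cohen-Addad et al., 2022a,b). Better coresets cannot remove the factor $\varepsilon^{-2}$: in high dimensions, any summary that answers all cost queries needs $\Omega(kd/\varepsilon^2)$ bits (Zhu et al., 2024). That lower bound does not apply to the task of outputting one good solution. To our knowledge, the space complexity of this task has remained open, even for $k=1$.

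The expensive part of a coreset is the $d$ coordinates stored for each point. A random projection shortens the points (Makarychev et al., 2019), but it loses the information needed to write down centers in $\mathbb R^d$. The question is therefore how many full-length vectors must be kept.

We answer it with an idea that He et al. (2026) used for multinomial logistic bandits. They keep a frequent directions (FD) sketch of Hessians evaluated at the running estimates, and use its explicit spectral form to reduce high-dimensional optimization steps to small ones. FD-Median does the same for the Hessian of the distance function. It reads off the heavy eigenvectors of the sketch and solves the clustering problem in their span.

The resulting bounds are optimal in high dimensions. The table omits polylogarithmic factors.

| Problem | Previous upper bound | Our upper and lower bound | Tight for |
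|---|---|---|---|
| Geometric median | $d/\varepsilon^2$ | $d/\sqrt\varepsilon$ | $d\ge\varepsilon^{-4}$ |
| $k$-median, $k\ge2$ | $kd\varepsilon^{-2}\min\{k^{1/3},\varepsilon^{-1}\}$ | $kd/\varepsilon$ | $d\ge k\varepsilon^{-5}$ |
| $k$-means, $k\ge2$ | see Section 2.1 | $kd/\varepsilon$ | $d\ge k\varepsilon^{-6}$ |

As a by-product, we prove that one-pass training of a $\lambda$-regularized support vector machine (SVM) needs $\tilde\Omega(d/(\lambda\varepsilon))$ bits, so uniform sampling is optimal for that problem.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\hat r=r/\|r\|$ for the normalization of a vector, and $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ also hide polylogarithmic factors in $n$, $d$, $1/\varepsilon$ and the coordinate range $\Delta$.

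## 2 Related Work

We review earlier work on clustering summaries and then on frequent directions.

### 2.1 Streaming Clustering and Coresets

Merge-and-reduce turns an offline coreset into a streaming algorithm at polylogarithmic cost (Har-Peled and Mazumdar, 2004). Recent work concentrates on reducing that overhead (Cohen-Addad et al., 2023; Wang et al., 2026), whereas we reduce the polynomial factors. For the geometric median, $\tilde O(\varepsilon^{-2})$ uniform samples also suffice (Cohen et al., 2016).

Small subspaces containing good centers are known offline. They can be spanned by input points (Bădoiu et al., 2002; Shyamalkumar and Varadarajan, 2007) or built greedily (Sohler and Woodruff, 2018). For $k$-means, an approximate SVD of rank $O(k/\varepsilon)$ suffices (Cohen et al., 2015). Our upper bound for $z=2$ is thus essentially a consequence of known results, and our contribution in that case is the lower bound.

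Our lower bounds combine two existing devices. The first is the Fourier analysis of kernels on the hypercube, used for cost queries by Li et al. (2020) and Andoni et al. (2020). The second is to store information in long value vectors addressed by short keys, as in the attention lower bound of Liberty et al. (2026). We show how to force an approximate optimizer to perform such a lookup.

### 2.2 Matrix Sketching and Frequent Directions

FD (Liberty, 2013; Ghashami et al., 2016) approximates $\sum_t a_ta_t^\top$ by a positive semidefinite matrix $Z$ of rank at most $m$. After adding $a_ta_t^\top$, it subtracts the $(m+1)$-th largest eigenvalue $\rho$ from each of the top $m+1$ eigenvalues. This removes a matrix of norm $\rho$ and trace $(m+1)\rho$, so the total error has norm at most $\sum_t\|a_t\|^2/(m+1)$.

He et al. (2026) apply FD to Hessians that depend on the learner's own past estimates, and we follow that design. Moving heavy directions out of a sketch comes from distributed FD (Ghashami et al., 2014). Our split into near and far points resembles the analysis of online facility location (Meyerson, 2001). For $k=1$ we also use random Fourier features (Rahimi and Recht, 2007).

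## 3 Space-Efficient Algorithms for Streaming Clustering

Throughout, $z\in\{1,2\}$ and $0<\varepsilon\le1/2$. Space is the number of bits kept between arrivals, including random seeds. We make two standard assumptions.

**Assumption 1.** The points lie in $\{1,\dots,\Delta\}^d$, the stream is fixed before the algorithm draws its randomness, and $n$ is known.

**Assumption 2.** The stream contains more than $k$ distinct points.

Assumption 2 loses nothing, because the first $k$ distinct points can be stored. It gives $\mathrm{OPT}\ge1/2$, since two distinct integer points must share a center.

### 3.1 Obstacles

**Unbounded curvature at unknown centers.** The Hessian of $c\mapsto\|x-c\|$ is

$$
\frac{I-\hat r\hat r^\top}{\|r\|},\qquad r=x-c. \tag{1}
$$

It depends on a center that is unknown until the stream ends, and it blows up as that center approaches $x$. A sketch of the plain covariance matrix is dominated by distant points. Nearby points are the ones that make an inaccurate center expensive.

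**The limit of point selection.** Consider $\Theta(1/\varepsilon)$ orthonormal points. A $(1+\varepsilon)$-approximate geometric median must involve a constant fraction of them. To keep fewer than $1/\varepsilon$ vectors, an algorithm must store mixtures of points.

**Contrast with $k$-means.** The squared distance has a constant Hessian, and the optimal center of a cluster is its mean. The geometric median is a weighted mean whose weights $1/\|x_t-c\|$ depend on the solution itself.

### 3.2 FD-Median

#### 3.2.1 Subspace Maintenance via Adapted FD

The algorithm grows a subspace $\mathcal S$. Its running prediction for $x_t$ is $P_{\mathcal S}x_t$, and it sketches the rank-one part of (1) at that prediction. There is one sketch for each dyadic range of residual lengths. An eigenvector that becomes heavy is moved permanently into $\mathcal S$.

> **Algorithm 1: Adapted FD for Residual Curvature**
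>
> **Input:** sketch size $m$, cutoff $\eta=\varepsilon/(2nm)$.
>
> Initialize $\mathcal S=\{0\}$, and $n_j=0$, $Z_j=0$ for every level $j$. For $t=1,\dots,n$:
>
> 1. Set $r_t=x_t-P_{\mathcal S}x_t$. If $\|r_t\|\le\eta$, call $x_t$ *skipped* and go to the next point.
> 2. Set $j=\lceil\log_2\|r_t\|\rceil$, the *level* of $x_t$, and increment $n_j$.
> 3. If $n_j\le m$, add $x_t$ to $\mathcal S$, call it *stored*, and go to the next point.
> 4. Otherwise call $x_t$ *sketched*. Add $\hat r_t\hat r_t^\top$ to $Z_j$ and apply the FD shrinkage.
> 5. For each eigenpair $(\theta,v)$ of $Z_j$ with $\theta\ge n_j/m$, add $v$ to $\mathcal S$ and subtract $\theta vv^\top$ from $Z_j$.

Let $I_j$ be the set of indices of the sketched points of level $j$.

Step 5 deals with the first obstacle. If many points arrive close to a location that is far from $\mathcal S$, their residuals are aligned, and $\mathcal S$ soon moves toward that location. Lemma 2 makes this precise for all locations at once.

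#### 3.2.2 Probe Construction and Center Recovery

When $k=z=1$ we also store mixtures that approximate the unknown weights. For each level $j$ put $A_j=2^{3-j}\sqrt{\ln m}$. Draw $m$ independent frequencies $\xi_{j,i}$, each by choosing $\alpha$ uniformly from $[0,A_j]$ and then $\xi_{j,i}\sim\mathcal N(0,2\alpha^2I)$. The *probes* are the running sums

$$
\sum_{t\in I_j}\cos\langle\xi_{j,i},x_t\rangle\, r_t,
\qquad
\sum_{t\in I_j}\sin\langle\xi_{j,i},x_t\rangle\, r_t. \tag{2}
$$

They join $\mathcal S$ only at the end, so they do not affect the residuals.

To compare center sets inside $\mathcal S$, we keep a coreset of randomly projected points. The projection needs to preserve only the distances between input points and points of $\mathcal S$.

> **Algorithm 2: FD-Median**
>
> 1. For a large constant $c_0$, set $m=\lceil c_0\sqrt{\ln(1/\varepsilon)/\varepsilon}\,\rceil$ if $k=z=1$, and $m=\lceil c_0k/\varepsilon\rceil$ otherwise.
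> 2. Draw a sign matrix $\Pi\in\mathbb R^{q\times d}$ with $q=\tilde O(m/\varepsilon^2)$, as in Fact 1.
> 3. Pass each $x_t$ to Algorithm 1 and insert $\Pi x_t$ into a streaming coreset $Q$. If $k=z=1$, update the probes (2).
> 4. Add the probes, if any, to $\mathcal S$. Output a set $C\subset\mathcal S$ of at most $k$ centers that minimizes the cost of $\Pi C$ on $Q$.

**Space complexity.** The subspace, sketches, frequencies and probes comprise $\tilde O(m)$ vectors of length $d$. The coreset holds $\tilde O(\Gamma)$ points of length $q$, where

$$
\Gamma=k\varepsilon^{-2}\min\{k,\varepsilon^{-z}\}.
$$

The total is $\tilde O(m(d+\Gamma/\varepsilon^2))$ bits, against $\tilde O(\Gamma d)$ for the same coreset in the original space. As with coreset algorithms, the last step is an offline clustering problem whose running time we do not bound. For $k=1$ it is convex.

### 3.3 Approximation Analysis

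We first show that projecting centers onto $\mathcal S$ costs little. This guarantee is deterministic.

**Theorem 1 (Subspace for $k$ Centers).** Let $m\ge800k$, and let $\mathcal S$ be the output of Algorithm 1. Every set $C$ of at most $k$ centers satisfies

$$
\mathrm{cost}(P_{\mathcal S}C)\le\bigl(1+O(k/m)\bigr)\,\mathrm{cost}(C)+\varepsilon .
$$

For a single center, the FD error and the probe error multiply.

**Theorem 2 (Subspace for the Geometric Median).** Let $k=z=1$ and $m\ge800$. Let $\mathcal S$ be spanned by the output of Algorithm 1 and the probes, and let $c$ be a geometric median. With probability at least $0.99$,

$$
\mathrm{cost}(P_{\mathcal S}c)\le\bigl(1+O(\ln m/m^2)\bigr)\,\mathrm{OPT}+\varepsilon .
$$

**Theorem 3 (Upper Bound).** With probability at least $0.9$, FD-Median outputs a $(1+O(\varepsilon))$-approximate solution. It uses

$$
\tilde O\!\left(\frac k\varepsilon\Bigl(d+\frac{\Gamma}{\varepsilon^2}\Bigr)\right)\text{ bits in general, and }\quad
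\tilde O\!\left(\frac{d+\varepsilon^{-4}}{\sqrt\varepsilon}\right)\text{ bits if }k=z=1 .
$$

Rescaling $\varepsilon$ gives a $(1+\varepsilon)$-approximation. The proofs are in Appendix B.

**Remark 1 (Relation to coreset lower bounds).** The summary cannot evaluate the cost of an arbitrary center set. It evaluates center sets inside $\mathcal S$, and Theorems 1 and 2 show that these suffice for optimization. This is why it can be smaller than the bound of Zhu et al. (2024).

## 4 Lower Bounds

The coefficient of $d$ in Theorem 3 is optimal up to logarithmic factors.

**Theorem 4 (Lower Bound).** There are absolute constants $\varepsilon_0,c_1>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, with $n,\Delta=\mathrm{poly}(k,d,1/\varepsilon)$. A randomized one-pass algorithm that outputs a $(1+\varepsilon)$-approximate solution with probability $2/3$ needs

1. $kd/(\varepsilon\,\mathrm{polylog}(1/\varepsilon))$ bits if $k\ge2$, $z\in\{1,2\}$ and $d\ge c_1\log(1/\varepsilon)$;
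2. $\Omega\bigl(d/(\sqrt\varepsilon\log(1/\varepsilon))\bigr)$ bits if $k=z=1$ and $d\ge c_1/\sqrt\varepsilon$.

The exponent of $1/\varepsilon$ therefore doubles when a second center is allowed. Two centers cut the data along a hyperplane, and the indicator of a halfspace is much harder to approximate than the weight $1/\|x-c\|$.

The same mechanism applies to the SVM objective

$$
\frac\lambda2\|(w,b)\|^2+\frac1n\sum_{t=1}^n\max\{0,\,1-y_t(\langle w,x_t\rangle+b)\},\qquad \|x_t\|\le1 .
$$

Sampling $O(1/(\lambda\varepsilon))$ points minimizes it to additive error $\varepsilon$. Andoni et al. (2020) proved an $\Omega(\varepsilon^{-1/2})$ lower bound at $\lambda=10^{-4}$, and asked to close the high-dimensional gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

**Proposition 1 (Streaming SVM).** Let $\lambda\le1/32$, $\varepsilon\le\varepsilon_0$, $c_1\varepsilon\log^8(1/\varepsilon)\le\lambda$ and $d\ge c_1\log(1/\varepsilon)$. A one-pass algorithm that minimizes the SVM objective to additive error $\varepsilon$ with probability $2/3$ needs $d/(\lambda\varepsilon\,\mathrm{polylog}(1/\varepsilon))$ bits.

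## 5 Conclusion

Sketching the curvature of the distance function lets a one-pass algorithm find near-optimal centers with less memory than any coreset. In high dimensions the space complexity is $\tilde\Theta(d/\sqrt\varepsilon)$ for the geometric median, and $\tilde\Theta(kd/\varepsilon)$ for $k$-median and $k$-means with $k\ge2$.

Our bounds match only when $d\ge\Gamma/\varepsilon^2$. In lower dimensions the projected coreset dominates the space, and the exact complexity remains open. We have not optimized the logarithmic factors.

## Appendix A: Properties of Algorithm 1

Residuals that are not skipped have length in $(\eta,\sqrt d\Delta]$, so there are $L=O(\log(d\Delta/\eta))$ levels. A point of level $j$ has $2^{j-1}<\|r_t\|\le2^j$. We call a level *heavy* if its final count satisfies $n_j>m$. Only heavy levels contain sketched points.

**Lemma 1.** The final subspace has dimension $O(mL\log n)$. Moreover, after every arrival, each level $j$ and each unit vector $u\perp\mathcal S$ satisfy

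$$
\sum_{t\in I_j}\langle\hat r_t,u\rangle^2\le\frac{2n_j}m, \tag{3}
$$

where $\mathcal S$, $I_j$ and $n_j$ have their current values.

*Proof.* We can write $\sum_{t\in I_j}\hat r_t\hat r_t^\top=Z_j+E_j+H_j$, where $E_j$ collects what FD discarded and $H_j$ collects what step 5 removed. All three matrices are positive semidefinite.

The range of $H_j$ lies in $\mathcal S$, and step 5 ensures $\|Z_j\|\le n_j/m$. Each shrinkage contributes a matrix whose trace is $m+1$ times its norm, so $\|E_j\|\le n_j/(m+1)$. This proves (3).

While $n_j\in(M,2M]$, each vector moved in step 5 removes trace at least $M/m$, out of a total of at most $2M$. So at most $2m$ vectors are moved in this range. Summing over dyadic $M$ and over levels, and adding the stored points, gives the dimension bound. ∎

Say that a point $x_t$ that is not skipped is *near* $c\in\mathbb R^d$ if $\|x_t-c\|\le\|r_t\|/4$, and *far* from $c$ otherwise. A far point of level $j$ has $\|x_t-c\|>2^{j-3}$.

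**Lemma 2.** For every $c\in\mathbb R^d$ and every heavy level $j$, at most $400\,n_j/m$ points of level $j$ are near $c$.

*Proof.* Let $\mathcal S_t$ be the subspace just before $x_t$ arrives, and put $h_t=c-P_{\mathcal S_t}c$. If $x_t$ has level $j$ and is near $c$, then

$$
\|r_t-h_t\|\le\|x_t-c\|\le\|r_t\|/4 .
$$

Hence $\|h_t\|^2\in(0,100\cdot4^{j-3}]$. Cut this range into 100 intervals of length $4^{j-3}$, and group the near points accordingly.

Fix a group, let $t'$ be its last index, and put $u=\hat h_{t'}$, so that $u\perp\mathcal S_{t'}$. Let $t<t'$ be in the same group. The subspaces are nested, so

$$
\|h_t-h_{t'}\|^2=\|h_t\|^2-\|h_{t'}\|^2\le4^{j-3}\le\|r_t\|^2/16 .
$$

It follows that $\|r_t-h_{t'}\|\le\|r_t\|/2$, and so $\langle\hat r_t,u\rangle^2\ge3/4$. In particular $x_t$ was sketched, because a stored point has $r_t\in\mathcal S_{t'}$.

Applying (3) just before time $t'$ bounds the size of the group by $1+\frac83n_j/m\le4n_j/m$. ∎

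**Finite precision.** Store each $Z_j$ as $B_jB_j^\top$ with $B_j\in\mathbb R^{d\times m}$. Round $B_j$, the moved vectors, the frequencies and the probes to multiples of a sufficiently small inverse polynomial in $ndm\Delta/\varepsilon$. Define $\mathcal S$ as the exact span of the rounded vectors.

The decomposition in Lemma 1 then gains an error of inverse-polynomial trace norm. The slack between $n_j/(m+1)$ and $n_j/m$ absorbs it. Rounding the frequencies and probes adds an inverse-polynomial term to (8) below, and the frequencies are polynomially bounded with overwhelming probability. Logarithmically many bits per coordinate therefore suffice.

## Appendix B: Theorems in Sections 3 and 4

### B.1 Preliminary

The upper bound uses two known results.

**Fact 1** (Clarkson and Woodruff, 2009, with the standard net argument). Let $\Pi\in\{\pm q^{-1/2}\}^{q\times d}$ have $\Theta(p+\log(1/\delta))$-wise independent uniform entries, where $q=\Theta((p+\log(1/\delta))/\varepsilon^2)$. For any fixed subspace of dimension at most $p$, with probability at least $1-\delta$, the map $\Pi$ preserves all norms in that subspace within $1\pm\varepsilon$. Its seed has $O((p+\log(1/\delta))\log(qd))$ bits.

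**Fact 2** (Cohen-Addad et al., 2022a, with merge-and-reduce). For a stream of polynomially bounded integer points in $\mathbb R^q$, one can maintain in $\tilde O(\Gamma q)$ bits a weighted set that, with probability $0.99$, preserves the cost of all sets of at most $k$ centers within $1\pm\varepsilon$.

The lower bounds use the following objects. Let $\ell$ be a large odd integer, $\mathcal A=\{\pm1\}^\ell$ and $N=2^\ell$. A *table* is a map $v:\mathcal A\to\{\pm D^{-1/2}\}^D$ with $v(-a)=-v(a)$. It has $ND/2$ free signs, and its values are unit vectors. A table is *balanced* if

$$
\Bigl\|\frac1N\sum_{a:\langle a,s\rangle=i}v(a)\Bigr\|\le\frac{\ell}{\sqrt N}\qquad\text{for all }s\in\mathcal A\text{ and all integers }i. \tag{4}
$$

Its *halfspace lookup* at $s\in\mathcal A$ is

$$
g_v(s)=\frac1N\sum_a\mathrm{sgn}\langle a,s\rangle\,v(a)=\frac2N\sum_{a:\langle a,s\rangle>0}v(a). \tag{5}
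$$

We split $\mathbb R^d$ orthogonally into a key space, a value space $\mathbb R^D$, and three directions $e_0,e_1,e_2$. The *cross* at a point $c^0$ consists of the four points $c^0\pm e_1$ and $c^0\pm e_2$, each of weight $1/4$. We write $\Phi(c)$ for its cost with the single center $c$.

In each reduction, Alice streams points that depend on her tables and sends the memory state to Bob. Bob then streams points that depend only on a query $s$. Weights are realized by repetition. Rounding to an inverse-polynomially fine grid changes the cost of near-optimal solutions by a relative error of at most $\varepsilon$, and changes the SVM objective by an additive error of at most $\varepsilon$. We absorb this into the constants.

### B.2 Proofs of the Theorems

**Proof of Theorem 1.** By Lemma 2, at most $400kn_j/m\le n_j/2$ points of a heavy level $j$ are near some center of $C$. The remaining points are at distance more than $2^{j-3}$ from $C$. Therefore

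$$
\sum_{j\text{ heavy}}n_j2^{jz}\le128\,\mathrm{cost}(C). \tag{6}
$$

Fix $c\in C$ with $h=c-P_{\mathcal S}c\ne0$, and put $u=\hat h$. Since $x_t-r_t\in\mathcal S$,

$$
\|x_t-P_{\mathcal S}c\|^2=\|x_t-c\|^2+2\langle r_t,h\rangle-\|h\|^2\le\|x_t-c\|^2+\langle r_t,u\rangle^2 .
$$

The function $y\mapsto y^{z/2}$ is concave and subadditive, so

$$
\|x_t-P_{\mathcal S}c\|^z-\|x_t-c\|^z\le\min\bigl\{|\langle r_t,u\rangle|^z,\ \|x_t-c\|^{z-2}\langle r_t,u\rangle^2\bigr\}.
$$

We sum this bound over the points served by $c$.

- A stored point contributes $0$, and a skipped point contributes at most $\eta$.
- The near sketched points of level $j$ contribute at most $2^{jz}\cdot400n_j/m$ in total, by Lemma 2.
- A far sketched point of level $j$ contributes at most $8\cdot2^{jz}\langle\hat r_t,u\rangle^2$. By (3), these terms sum to at most $2^{jz}\cdot16n_j/m$.

Summing over the $k$ centers and using (6), the cost rises by at most $(416k/m)\cdot128\,\mathrm{cost}(C)+n\eta$. ∎

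**Proof of Theorem 2.** Put $P^\perp=I-P_{\mathcal S}$, $h=P^\perp c$ and $d_t=\|x_t-c\|$. Let $\mathcal N$ index the sketched points near $c$, and let $\mathcal F$ index all other points. Lemma 2 gives $|\mathcal N|\le400n/m\le n/2$.

*Step 1: the probes capture the weighted residuals.* Fix a heavy level $j$. For $t\in I_j$ define

$$
\kappa_t=\frac2{\sqrt\pi}\int_0^{A_j}e^{-\alpha^2d_t^2}\,d\alpha,
\qquad
\tilde\kappa_t=\frac{2A_j}{\sqrt\pi\,m}\sum_{i=1}^m\cos\langle\xi_{j,i},x_t-c\rangle .
$$

Then $\mathbb E\tilde\kappa_t=\kappa_t$ and $\mathrm{Var}(\tilde\kappa_t)\le4A_j^2/(\pi m)$. Expanding the cosine shows that $\sum_{t\in I_j}\tilde\kappa_tr_t$ is a linear combination of probes, so $P^\perp$ annihilates it. By (3) and Cauchy–Schwarz,

$$
\Bigl\|P^\perp\sum_{t\in I_j}\kappa_tr_t\Bigr\|^2
=\Bigl\|P^\perp\sum_{t\in I_j}(\kappa_t-\tilde\kappa_t)r_t\Bigr\|^2
\le\frac{2n_j}m\sum_{t\in I_j}(\kappa_t-\tilde\kappa_t)^2\|r_t\|^2 . \tag{7}
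$$

The residuals are deterministic and $A_j\|r_t\|\le8\sqrt{\ln m}$. The right side of (7) therefore has expectation $O(n_j^2\ln m/m^2)$.

A far point has $A_jd_t\ge\sqrt{\ln m}$. Since $\kappa_t=\mathrm{erf}(A_jd_t)/d_t$ and $1-\mathrm{erf}(y)\le e^{-y^2}$, we get $|\kappa_t-1/d_t|\,\|r_t\|\le4/m$. A near point has $\kappa_t\|r_t\|=O(\sqrt{\ln m})$, and there are $O(n_j/m)$ of those. Summing over levels and applying Markov's inequality, with probability at least $0.99$,

$$
\Bigl\|\sum_{t\in\mathcal F\text{ sketched}}\frac{P^\perp x_t}{d_t}\Bigr\|=O\!\left(\frac{n\sqrt{\ln m}}m\right), \tag{8}
$$

where we used $P^\perp x_t=P^\perp r_t$.

*Step 2: the median is close to $\mathcal S$.* If $\|h\|\le\varepsilon/n$, the theorem follows from the triangle inequality. Assume otherwise.

A stored point has $P^\perp x_t=0$ and $d_t\ge\|h\|$. A skipped point has $d_t\ge\|h\|-\eta\ge m\eta$, so $\|P^\perp x_t\|/d_t\le1/m$. Hence $d_t>0$ throughout $\mathcal F$, and (8) extends to the sum over all of $\mathcal F$.

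By optimality of $c$, there are vectors $u_t$ with $\|u_t\|\le1$ and $\sum_tu_t=0$, where $u_t=(c-x_t)/d_t$ whenever $d_t>0$. Let $W=\sum_{t\in\mathcal F}1/d_t$. Applying $P^\perp$ gives

$$
Wh=\sum_{t\in\mathcal F}\frac{P^\perp x_t}{d_t}-\sum_{t\in\mathcal N}P^\perp u_t,
\qquad\text{so}\qquad
W\|h\|=O\!\left(\frac{n\sqrt{\ln m}}m\right).
$$

*Step 3: the loss is of second order.* For $t\in\mathcal F$, concavity of the square root gives

$$
\|c-h-x_t\|\le d_t-\langle u_t,h\rangle+\frac{\|h\|^2}{2d_t}.
$$

For $t\in\mathcal N$ we have $\|c-h-x_t\|\le d_t-\langle u_t,h\rangle+2\|h\|$. The linear terms cancel in the sum, so

$$
\mathrm{cost}(c-h)-\mathrm{OPT}\le\tfrac12W\|h\|^2+2|\mathcal N|\,\|h\|=O\!\left(\frac{n^2\ln m}{m^2W}\right).
$$

Finally, Cauchy–Schwarz gives $W\ge|\mathcal F|^2/\mathrm{OPT}\ge n^2/(4\,\mathrm{OPT})$. ∎

**Proof of Theorem 3.** By Theorem 1 or 2 and $\mathrm{OPT}\ge1/2$, the subspace $\mathcal S$ contains a $(1+O(\varepsilon))$-approximate solution. It has dimension $\tilde O(m)$ and is independent of $\Pi$.

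Apply Fact 1 to the $n$ subspaces $\mathrm{span}(\mathcal S,x_t)$ with $\delta=0.01/n$. With probability $0.99$, we have $\|\Pi(x_t-c)\|=(1\pm\varepsilon)\|x_t-c\|$ for all $t$ and all $c\in\mathcal S$. By Fact 2, the cost of $\Pi C$ on $Q$ is then $(1\pm O(\varepsilon))\,\mathrm{cost}(C)$ for every center set $C\subset\mathcal S$. Its minimizer is therefore $(1+O(\varepsilon))$-approximate. The space was counted in Section 3.2. ∎

**Proof of Theorem 4, part 1.** Let $\ell$ be the largest odd integer with $\ell^{25}2^\ell\le1/\varepsilon$. Put $\beta=\ell^{-4}$, $\mu=\ell^{-11}$ and $D=d-\ell-3$. The key space is $\mathbb R^\ell$.

*Step 1: one gadget.* Given a balanced table $v$, Alice inserts the points $x_a=\beta\hat a+v(a)$ for $a\in\mathcal A$, each of weight $\mu/N$. Given $s$, Bob sets $c^0=20\hat s$ and inserts crosses at $c^0$ and $-c^0$. We keep the symbol $\Phi$ for the cross at $c^0$.

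Put $\omega_a=z\|x_a-c^0\|^{z-2}$. Since $\|x_a-c^0\|^2=\|\beta\hat a-c^0\|^2+1$, this number depends only on $\langle a,s\rangle$. Bob can therefore compute

$$
p=\frac1N\sum_{a:\langle a,s\rangle>0}\omega_a(c^0-\beta\hat a),
\qquad
y_\pm=\frac p{20z}\pm\sqrt{1-\Bigl\|\frac p{20z}\Bigr\|^2}\;e_1 ,
$$

where $\|p\|\le11z$. He inserts two *counterweights* $c^0+y_\pm$, each of weight $10\mu$. Define

$$
\Psi(c)=\frac1N\sum_{a:\langle a,s\rangle>0}\|c-x_a\|^z+10\sum_\pm\|c-c^0-y_\pm\|^z .
$$

The counterweights contribute $-p$ to $\nabla\Psi(c^0)$, which cancels its key component. With $\omega=z\cdot401^{(z-2)/2}$ we have $\omega_a=\omega+O(\beta)$. Hence (4) gives

$$
-\nabla\Psi(c^0)=\frac1N\sum_{a:\langle a,s\rangle>0}\omega_av(a)=\frac\omega2\,g_v(s)+O\!\left(\frac{\beta\ell^2}{\sqrt N}\right),
\qquad
\|\nabla\Psi(c^0)\|=O\!\left(\frac{\ell^2}{\sqrt N}\right). \tag{9}
$$

*Step 2: two good centers perform a lookup.* The centers $\pm c^0$ have cost $2+O(\mu)$. Suppose two centers are within $\delta\le\mu$ of the optimal two-center cost of the gadget.

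Their cost is at most $9/4$, so every cross point is within distance $9$ of a center. Thus one center $c_+$ is within distance $10$ of $c^0$ and serves its whole cross, and the other center $c_-$ does the same at $-c^0$. Each cross costs at least $1$, so each costs $1+O(\mu)$. By Lemma 5, $\|c_\pm\mp c^0\|=O(\sqrt\mu)$. Consequently

$$
\|x_a-c_-\|^2-\|x_a-c_+\|^2=80\beta\langle\hat a,\hat s\rangle+O(\sqrt\mu).
$$

We have $|\langle\hat a,\hat s\rangle|\ge1/\ell$ and $\sqrt\mu=o(\beta/\ell)$. So $c_+$ serves $x_a$ exactly when $\langle a,s\rangle>0$, and it also serves the counterweights.

The cost function of the cluster of $c_+$ is therefore $\Phi+\mu\Psi$. The point $c_+$ minimizes it within $\delta$, since otherwise moving $c_+$ would beat the two-center optimum. Lemma 5 and (9) now give

$$
\Bigl\|\frac2{\omega\mu}\nabla\Phi(c_+)-g_v(s)\Bigr\|^2=O\!\left(\frac\delta{\mu^2}+\frac1{\ell^4N}\right). \tag{10}
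$$

Bob evaluates this estimate at the output center closest to $c^0$, using $0$ if it is undefined, and projects it onto the unit ball. Since $\|g_v(s)\|\le1$, the projection cannot increase the error, and the error is always at most $2$.

*Step 3: many gadgets.* Take $T=\lfloor k/2\rfloor$ gadgets with tables $v_1,\dots,v_T$ and a common query $s$. Space them along $e_0$ at distance $100TN/\mu$. If $k$ is odd, add one equally distant point of weight $1$, which uses up one center.

Let $\mathrm{OPT}_i\le3$ be the two-center optimum of gadget $i$. A successful output costs at most $\sum_i\mathrm{OPT}_i+O(\varepsilon T)$. No center can then serve two gadgets, and every gadget has a center.

Suppose $J$ gadgets have exactly one center. Each of them costs at least $40$, by Jensen's inequality applied to its crosses. At most $J$ gadgets have three or more centers, and each of these saves at most $3$. Writing $\delta_i$ for the excess cost of a gadget with exactly two centers, we obtain

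$$
\sum_i\delta_i+34J=O(\varepsilon T).
$$

So (10) applies to all but $O(\varepsilon T/\mu)$ gadgets. Bob's squared error, averaged over all gadgets, is

$$
O\!\left(\frac\varepsilon{\mu^2}+\frac1{\ell^4N}\right)=O\!\left(\frac1{\ell^3N}\right).
$$

For large $\ell$ this is at most $\sigma^2/100$ with $\sigma^2=1/(\ell^2N)$. Lemmas 3 and 4 give a lower bound of $\Omega(TND/\ell)=\Omega(kd/(\varepsilon\ell^{26}))$ bits. ∎

**Proof of Theorem 4, part 2.** Let the key space have an orthonormal basis $(f_a)_{a\in\mathcal A}$. Put $D=d-N-3$, and let $\mu$ be the reciprocal of a large integer constant.

Alice inserts $x_a=f_a+v(a)$ with weight $\mu/N$. Bob inserts one cross at $c^0=f_s$. He adds counterweights as above, now with $p=\frac1N\sum_a(c^0-f_a)/\|x_a-c^0\|$. The total cost is $\Phi+\mu\Psi$, where $\Psi$ includes all of Alice's points.

We have $\|x_s-c^0\|=1$ and $\|x_a-c^0\|=\sqrt3$ for $a\ne s$. Also $\sum_av(a)=0$. Therefore

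$$
-\nabla\Psi(c^0)=\sigma v(s),\qquad\sigma=\frac{1-3^{-1/2}}N .
$$

By Lemma 5, a successful output determines $\sigma v(s)$ with error $O(\sqrt\varepsilon/\mu+\mu\sigma)$. This is at most $\sigma/10$ if we first choose $\mu$ small and then take $N=\Theta(\varepsilon^{-1/2})$ with a small constant. Lemma 4, with $T=1$ and $G_v(s)=\sigma v(s)$, gives $\Omega(ND/\ell)$ bits. ∎

**Proof of Proposition 1.** We insert each point $x$ as the two examples $(x,+1)$ and $(-x,-1)$. The objective is then even in $b$, so its unique minimizer has $b=0$.

The key space is $\mathbb R^\ell$, and $D=d-\ell-3$. Alice inserts $x_a=(e_0-\hat a+v(a))/2$ with weight $1/(4N)$ each, for a balanced table $v$. Bob inserts $e_0/2$, $\hat s$ and $-e_0/2$ with weight $1/4$ each. Choose $\ell$ so that $N=\Theta(1/(\ell^2\lambda\varepsilon))$ with a small constant. By (4) and the hypothesis on $\varepsilon$,

$$
\|g_v(s)\|\le2\ell^2/\sqrt N<16\lambda/\ell .
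$$

We claim that the minimizer is

$$
w^*=2e_0+\hat s+\frac{g_v(s)}{16\lambda}.
$$

At $w^*$, the points $e_0/2$ and $\hat s$ have margin exactly $1$, and $-e_0/2$ has margin $-1$. The point $x_a$ has margin below $1$ if $\langle a,s\rangle>0$ and above $1$ otherwise. By symmetry, $\frac1N\sum_{a:\langle a,s\rangle>0}\hat a=\gamma\hat s$ for some $\gamma\in[0,1/2]$. The optimality condition is therefore

$$
4\lambda w^*=\Bigl(\frac{e_0}4-\frac{\gamma\hat s}2+\frac{g_v(s)}4\Bigr)+\alpha_1\frac{e_0}2+\alpha_2\hat s-\frac{e_0}2
\qquad\text{for some }\alpha_1,\alpha_2\in[0,1].
$$

It holds with $\alpha_1=\frac12+16\lambda$ and $\alpha_2=4\lambda+\gamma/2$.

By strong convexity, a successful output $w$ has $\|w-w^*\|^2=O(\varepsilon/\lambda)$. Its value component, multiplied by $16\lambda$, estimates $g_v(s)$ with squared error $O(\lambda\varepsilon)\le1/(100\ell^2N)$. Lemmas 3 and 4 give $\Omega(ND/\ell)$ bits. ∎

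### B.3 Useful Lemmas

**Lemma 3.** At least half of all tables are balanced. Moreover, any two tables satisfy

$$
\mathbb E_s\|g_v(s)-g_{v'}(s)\|^2\ge\frac1{\ell^2N}\,\mathbb E_a\|v(a)-v'(a)\|^2 ,
$$

where $s$ and $a$ are uniform in $\mathcal A$.

*Proof.* Since $\ell$ is odd, the set $\{a:\langle a,s\rangle=i\}$ contains no antipodal pair. For a random table, the sum in (4) thus has at most $N/2$ independent centered terms. Its norm has mean at most $N^{-1/2}$, and changing one term changes the norm by at most $2/N$. By McDiarmid's inequality, (4) fails for a given $(s,i)$ with probability at most $e^{-(\ell-1)^2}$. A union bound over the $N(\ell+1)$ relevant pairs proves the first claim.

The lookup (5) is the convolution of $v$ with the majority function. Tables are odd functions, so their Fourier support consists of sets of odd size. Write $\ell=2\nu+1$. On a set of size $2i+1$, the Fourier coefficient of majority has absolute value

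$$
\binom\nu i\binom{2\nu}{2i}^{-1}\binom{2\nu}\nu4^{-\nu}
$$

(O'Donnell, 2014, Theorem 5.19). Vandermonde's identity and log-concavity give $\binom{2\nu}{2i}\le(\nu+1)\binom\nu i^2$. Also $\binom{2\nu}{2i}\le\binom{2\nu}\nu$. The squared coefficient is therefore at least

$$
\frac{\binom{2\nu}\nu}{(\nu+1)16^\nu}\ge\frac1{(\nu+1)(2\nu+1)4^\nu}\ge\frac1{\ell^2N}.
$$

Parseval's identity completes the proof. ∎

**Lemma 4.** Let $G_v(s)\in\mathbb R^D$ satisfy

$$
\mathbb E_s\|G_v(s)-G_{v'}(s)\|^2\ge\sigma^2\,\mathbb E_a\|v(a)-v'(a)\|^2
$$

for all tables $v,v'$. Alice holds balanced tables $v_1,\dots,v_T$ and sends one message of $B$ bits. Suppose that for every input and every $s$, with probability $2/3$, Bob outputs vectors $\tilde G_i$ with

$$
\frac1T\sum_{i=1}^T\|\tilde G_i-G_{v_i}(s)\|^2\le\frac{\sigma^2}{100}.
$$

Then $B=\Omega(TND/\ell)$.

*Proof.* Run $O(\ell)$ independent copies of the protocol. By Hoeffding's inequality and a union bound, with probability at least $1/2$, a strict majority of the runs is accurate for every $s$. Fix the randomness so that this holds for at least half of the inputs, and call those inputs good. By Lemma 3 there are at least $2^{T(ND/2-1)-1}$ of them.

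Consider two good inputs that produce the same messages. For every $s$ they share an accurate run, so

$$
\frac1T\sum_i\|G_{v_i}(s)-G_{v_i'}(s)\|^2\le\frac{\sigma^2}{25}.
$$

Averaging over $s$ gives $\frac1T\sum_i\mathbb E_a\|v_i(a)-v_i'(a)\|^2\le1/25$. The two inputs therefore differ in at most a $1/100$ fraction of their $TND/2$ free signs.

A Hamming ball of that radius has at most $2^{TND/20}$ elements. Hence $O(\ell)\cdot B\ge0.45\,TND-T-1$. ∎

**Lemma 5.** The cost of the cross at $c^0$ satisfies

$$
\Phi(c)\ge1+\Omega(\min\{\|c-c^0\|^2,1\}).
$$

Let $\Psi$ be the single-center cost of a point set of total weight $O(1)$ whose points are at distance between $1$ and $25$ from $c^0$. Put $F=\Phi+\mu\Psi$, where $\mu$ is below a small absolute constant. If $F(c)\le\min F+\delta$ with $\delta\le\mu$, then

$$
\Bigl\|\frac1\mu\nabla\Phi(c)+\nabla\Psi(c^0)\Bigr\|=O\!\left(\frac{\sqrt\delta}\mu+\mu\|\nabla\Psi(c^0)\|\right).
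$$

*Proof.* The Hessian of $\|y\|^z$ is $z\|y\|^{z-2}(I-(2-z)\hat y\hat y^\top)$. On the ball $\mathcal B$ of radius $1/2$ around $c^0$, both $\Phi$ and $\Psi$ therefore have $O(1)$-Lipschitz gradients.

Seen from any point of $\mathcal B$, the directions to $c^0+e_1$ and $c^0+e_2$ make an angle between $30^\circ$ and $150^\circ$. So $\Phi$, and with it $F$, is $\Omega(1)$-strongly convex on $\mathcal B$. Since $\Phi$ is convex with $\Phi(c^0)=1$ and $\nabla\Phi(c^0)=0$, the first claim follows.

Next, $\Phi(c)\le F(c)\le F(c^0)+\mu=1+O(\mu)$. Hence $\|c-c^0\|$ and $\|\nabla F(c)\|$ are both $O(\sqrt\mu)$. A gradient step from $c$ with a small constant step size stays in $\mathcal B$ and decreases $F$ by $\Omega(\|\nabla F(c)\|^2)$. Thus $\|\nabla F(c)\|=O(\sqrt\delta)$.

Strong convexity now gives

$$
\|c-c^0\|=O(\|\nabla F(c)-\nabla F(c^0)\|)=O\bigl(\sqrt\delta+\mu\|\nabla\Psi(c^0)\|\bigr).
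$$

The second claim follows from the Lipschitz bound on $\nabla\Psi$ and the identity

$$
\frac1\mu\nabla\Phi(c)+\nabla\Psi(c^0)=\frac1\mu\nabla F(c)-\bigl(\nabla\Psi(c)-\nabla\Psi(c^0)\bigr).
$$

∎
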